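\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand*{\Chain}{\textsf{Chain}}
\newcommand*{\Narrow}{\textsf{Narrow}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Sym}{\mathfrak{S}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\norm}[1]{\lVert #1\rVert_\infty}

\title{Necklace Splitting with Sublinear Cutwidth\\ for Any Fixed Number of Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A necklace with $m$ beads of $n$ colors can be split fairly among $k$ agents with $n(k-1)$ cuts whenever $k$ divides the number of beads of each color. For two colors, such a splitting can be found in linear time. For three or more colors and prime $k$, the best general time bound we know of is that of exhaustive search, $m^{O(nk)}$. We prove that for every fixed $n\geq 3$, there is a fair splitting with at most $n(k-1)$ cuts whose neighborhood graph has cutwidth $O(k^{1-1/(n-1)})$. It follows that a fair splitting with at most $n(k-1)$ cuts can be found deterministically in time $m^{O(k^{1-1/(n-1)})}$, which is $m^{O(\sqrt{k})}$ for three colors. In contrast, for every fixed $n\geq 5$, the Exponential Time Hypothesis rules out deciding in time $m^{o(k/\log k)}$ whether $(n-1)(k-1)$ cuts suffice.
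\end{abstract}

\section{Introduction}
Alon's necklace splitting theorem~\cite{Alon1987} says that $n(k-1)$ cuts suffice to divide a necklace with $n$ colors fairly among $k$ agents, and this bound is optimal in the worst case. Advani, Asudeh, Dehghankar, and Sintos~\cite{Advani2026} recently studied how to maintain the bound under updates. Their applications have few colors and many agents, and their algorithms attain the bound when there are two colors or when each agent receives one bead of each color. Outside these cases, even the static problem is poorly understood. We strengthen Alon's theorem for any fixed number of colors and use the result to obtain an algorithm whose exponent is sublinear in $k$.

\subsection{Problem Setup}
A necklace is a string $S$ of $m$ beads, of which $m_i$ have color $i\in[n]$. Throughout, we assume that the number of agents $k\geq 2$ divides every $m_i$ and that $n\geq 3$ is fixed. Constants hidden by $O(\cdot)$ may depend on $n$. Table~\ref{tab:notation} collects the notation.

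An \emph{allocation} gives each bead to an agent. It is \emph{fair} if every agent gets $m_i/k$ beads of each color $i$. A \emph{cut} is a pair of consecutive beads with different owners. The cuts divide $S$ into \emph{intervals}, and the owners of the intervals, read from left to right, form the \emph{word} of the allocation.

The \emph{neighborhood graph} $G$ has the agents as its vertices~\cite{Advani2026}. We treat it as a multigraph with one edge for each cut, joining the owners of the two sides. The \emph{width} of an allocation is the cutwidth of $G$. That is, an allocation has width at most $W$ if the agents can be ordered so that, for every $j$, at most $W$ cuts lie between one of the first $j$ agents and one of the others.

\begin{table}[ht]
\centering
\caption{Notation.}
\label{tab:notation}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$m$, $m_i$ & Number of beads in total and of color $i$\\
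$n$, $k$ & Number of colors and of agents\\
$p$ & Largest prime factor of $k$\\
$d$ & The dimension $n-1$\\
$\alpha$ & The exponent $1-1/(n-1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
We prove the following.
\begin{itemize}
\item For fixed $n\geq 3$ and every $k$, each necklace as above has a fair allocation with at most $n(k-1)$ cuts and width $O(k^{\alpha})$. Thus sublinear width can be added to Alon's theorem without spending a single extra cut (Sections~\ref{sec:family}--\ref{sec:general}).
\item Such an allocation can be found deterministically in time $m^{O(p^{\alpha})}$ (Sections~\ref{sec:offline} and~\ref{sec:general}).
\item For fixed $n\geq5$, no comparable algorithm exists for the smaller budget of $(n-1)(k-1)$ cuts, assuming the Exponential Time Hypothesis (Section~\ref{sec:fewer}).
\end{itemize}

Table~\ref{tab:results} places the algorithm among earlier ones. We do not obtain polynomial time for all $k$, and we do not know whether the exponent $\alpha$ is best possible. The algorithm is static, so in the dynamic setting it would be rerun after each update.

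\begin{table}[ht]
\centering
\caption{Algorithms that find a fair allocation with at most $n(k-1)$ cuts.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Algorithm & Restriction & Running time\\
\midrule
Sliding window~\cite{Alon2021,Shahbazi2024} & $n=2$ & $O(m)$\\
Greedy~\cite{Alon2021} & $m=nk$ & $O(m)$\\
Exhaustive search, after factoring $k$ as in~\cite{Alon1987} & fixed $n$ & $m^{O(p)}$\\
\Narrow{} & $n=3$ & $m^{O(\sqrt p)}$\\
\Narrow{} & fixed $n\geq3$ & $m^{O(p^{1-1/(n-1)})}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}
We represent each agent by a point of $\R^n$ and turn each configuration of $k$ distinct points into an allocation. The first $n-1$ coordinates of a point give a location in a quadtree, and the last gives a depth. The agent claims a few cells near that location and depth, and the necklace is handed out along a traversal of the quadtree. A geometric separator argument shows that \emph{every} allocation of this form has width $O(k^\alpha)$.

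These allocations have too many cuts. However, the space of configurations retracts onto a complex of dimension $(n-1)(k-1)$, which lets us deform the whole family into allocations with at most $n(k-1)$ cuts. The deformation only resizes and deletes intervals, so it preserves the width bound. For prime $k$, a theorem of Borsuk--Ulam type shows that the deformed family has a fair member. All of this is confined to the analysis. The algorithm itself only computes shortest paths.

\subsection{Related Work}
Necklace splitting goes back to Bhatt and Leiserson~\cite{Bhatt1982}. When $n$ is part of the input, attaining Alon's bound is PPA-complete for two agents~\cite{FG2019} and lies in PPA-$k$ for prime $k$~\cite{FHSZ2021}. For two agents, it is tractable on well-separated necklaces~\cite{BSW2023}. Minimizing the number of cuts is a case of the paint shop problem, which has a dynamic program with exponent linear in $k$ for fixed $n$~\cite{Epping2004}. Recent work on many agents and two colors includes a planar version of the problem~\cite{Planar2026}.

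The problem becomes easier when extra cuts are allowed. Alon and Graur~\cite{Alon2021} use $O(nk\log m)$ cuts in polynomial time, even for growing $n$. Stromquist and Woodall~\cite{SW1985} show that any fraction of a necklace can be split off with $2n-2$ cuts. Using this to form groups whose sizes are powers of two, and then halving repeatedly, gives $n(k-1)+O(n\log k)$ cuts in time $m^{O(n)}$. Our subject is the exact bound.

The closest structural results concern splittings with constraints. Asada et al.~\cite{Asada2018} asked for splittings in which neighboring intervals go to adjacent vertices of a hypercube. Joji\'c, Panina, and \v{Z}ivaljevi\'c~\cite{JPZ2021} proved that these exist when $k$ is a power of two. They also balanced the number of intervals per agent when $k$ is a prime power. Like them, we begin with surplus cuts and then pass to a skeleton. Their result for prime $k$ bounds the degrees of $G$, which does not give sublinear cutwidth.

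Configuration spaces were applied to fair partitions by Karasev, Hubard, and Aronov~\cite{KHA2014} and by Blagojevi\'c and Ziegler~\cite{BZ2014}. Our separator proof adapts the random-box argument of geometric separator theorems~\cite{SmithWormald1998,HarPeled2011}. Treating one coordinate as a depth amounts to working in hyperbolic space, where separators are known to behave like those of Euclidean space of one dimension less~\cite{BST2012,KB2020}.

\subsection{Applications}
In fair hash maps~\cite{Shahbazi2024}, the agents are buckets, the colors are demographic groups, and the cuts determine the size of the hash function. Our algorithm attains the worst-case optimal number of cuts with three or more groups.

Width also has a direct meaning in the load-balancing application of~\cite{Advani2026}, where a cut is a handoff between two servers. Our theorem lets the servers be placed on a line so that each link carries $O(k^\alpha)$ handoffs, while the total remains at most $n(k-1)$. The constant is exponential in $n$, so this guarantee is asymptotic in $k$.

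\section{Offline Algorithm for a Given Width}
\label{sec:offline}
The two-color algorithm splits off one agent at a time, using two cuts for each. The next example shows that three colors cannot be handled in the same way with three cuts.

\begin{example}
Let $k=5$ and $S=\mathtt{R}^5\mathtt{G}^5\mathtt{R}^5\mathtt{B}^5\mathtt{R}^5$. A fair share has three red beads, one green bead, and one blue bead. Separating it requires a cut inside the green block, one inside the blue block, and one inside a red block. If there are no other cuts, then its green and blue parts both extend into the red block that is cut. This must be the middle block, which would then need an even number of cuts. Hence no share can be separated with three cuts. Nevertheless, $3(k-1)=12$ cuts suffice in total:
\[
\begin{array}{c|c|c|c|c|c|c|c|c|c|c|c|c}
\mathtt{RRR}&\mathtt{RRG}&\mathtt{G}&\mathtt{G}&\mathtt{G}&\mathtt{GRRR}&\mathtt{RRB}&\mathtt{B}&\mathtt{B}&\mathtt{B}&\mathtt{BRRR}&\mathtt{R}&\mathtt{R}\\
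1&2&1&4&5&3&4&1&2&3&5&2&4
\end{array}
\]
\end{example}

We instead search over all ways of serving the agents in sequence, subject to a width bound $W\geq1$. A \emph{boundary} of a set $U$ of beads is a pair of consecutive beads of which exactly one is in $U$. Call $U$ a \emph{state of rank $j$} if it has at most $W$ boundaries and contains exactly $jm_i/k$ beads of each color $i$. Draw an arc from a state $U$ of rank $j$ to a state $U'$ of rank $j+1$ whenever $U\subset U'$. Its cost is the number of maximal runs of consecutive beads in $U'\setminus U$. The procedure \Chain{} finds a cheapest path from $\varnothing$ to $S$ and gives the beads added by the $j$th arc to agent $j$.

\begin{proposition}
\label{prop:chain}
In time $O(m^{2W+1})$, \Chain{} finds a fair allocation with the fewest cuts among those of width at most $W$, or reports that none exists.
\end{proposition}
\begin{proof}
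Paths from $\varnothing$ to $S$ correspond exactly to fair allocations together with an ordering of the agents that witnesses width at most $W$. The cost of a path is the number of intervals, which is one more than the number of cuts. At most $2\sum_{i\leq W}\binom{m-1}{i}\leq 2m^W$ sets have at most $W$ boundaries. Each pair of them can be examined in $O(m)$ time, and the resulting graph is acyclic.
\end{proof}

It remains to show that a small $W$ is compatible with $n(k-1)$ cuts.

\section{A Family of Narrow Allocations}
\label{sec:family}
In this section and the next, we allow cuts inside beads. We identify $S$ with $[0,m]$, with the $b$th bead occupying $[b-1,b]$. A \emph{fractional allocation} divides $[0,m]$ into finitely many intervals of positive length and gives consecutive intervals to different agents. Cuts, words, fairness, and width are defined as before. The distance between two fractional allocations is the total length on which their owners differ.

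We also need the width of an arbitrary sequence $w$ of agents. For a set $X$ of agents, let $\partial_w(X)$ count the consecutive pairs of $w$ with exactly one entry in $X$. The width of $w$ is the minimum, over all orderings of the $k$ agents, of the largest value of $\partial_w$ on a prefix of the ordering. An allocation has the same width as its word.

\begin{lemma}
\label{lem:subsequence}
If $v$ is a subsequence of $w$, then the width of $v$ is at most that of $w$.
\end{lemma}
\begin{proof}
Each pair counted by $\partial_v(X)$ spans a stretch of $w$ that contains a pair counted by $\partial_w(X)$. Different stretches share no consecutive pair, so $\partial_v(X)\leq\partial_w(X)$ for every $X$.
\end{proof}

\subsection{Configurations}
Let $F(\R^n,k)$ be the space of $k$-tuples of distinct points of $\R^n$, and let $Z_k\subset\R^k$ be the space of vectors whose coordinates sum to zero. The symmetric group $\Sym_k$ acts on both spaces, and on allocations, by renaming the agents. A map is \emph{equivariant} if it commutes with these actions.

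\begin{fact}[{Blagojevi\'c and Ziegler~\cite[Theorems~1.2 and~3.13]{BZ2014}}]
\label{fact:bz}
The space $F(\R^n,k)$ has an equivariant deformation retract $Y$ that is a finite CW complex of dimension $(n-1)(k-1)$ whose cells are permuted freely by $\Sym_k$. If $k$ is a prime power, then there is no continuous equivariant map from $F(\R^n,k)$ to the unit sphere of $(Z_k)^{n-1}$.
\end{fact}

It follows that for a prime power $k$, every continuous equivariant map $Y\to (Z_k)^{n-1}$ has a zero. Otherwise, we could normalize the map and compose it with the retraction.

Since $Y$ is compact, we may scale and translate $\R^n$ so that all points of all configurations in $Y$ lie in $[0,1]^n$. Compactness also gives a $\delta>0$ such that any two points of the same configuration are at $\ell_\infty$-distance at least $\delta$. Fix an integer $H\geq 1$ with $2^{1-H}\leq\delta$.

\subsection{The Construction}
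Recall that $d=n-1\geq2$. The \emph{dyadic cubes} form a tree whose root is $[0,1]^d$. The $2^d$ children of a cube are obtained by halving all of its sides. A cube $Q$ at depth $\ell(Q)$ has side $s(Q)=2^{-\ell(Q)}$ and center $c(Q)$. We fix an order on the children of each cube and list the cubes in preorder.

Let $y\in Y$. Write the point of agent $j$ as $(x_j,z_j)$, where $x_j\in[0,1]^d$ and $z_j\in[0,1]$, and set $h_j=H+2z_j/\delta$. The weight of agent $j$ on a cube $Q$ is
\[
\omega_j(Q)=\max\bigl\{0,\,1-|h_j-\ell(Q)|\bigr\}\cdot\max\Bigl\{0,\,1-\frac{\norm{x_j-c(Q)}}{s(Q)}\Bigr\}.
\]
We say that $j$ \emph{claims} $Q$ if $\omega_j(Q)>0$. Only the finitely many cubes of depth less than $H+2/\delta+1$ can ever be claimed.

\begin{lemma}
\label{lem:claims}
For every $y\in Y$, the following hold.
\begin{enumerate}
\item Each agent claims at least one and at most $2^n$ cubes.
\item If an agent claims $Q$ and $Q'$, then $|\ell(Q)-\ell(Q')|\leq1$ and $\norm{c(Q)-c(Q')}<s(Q)+s(Q')$.
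\item No cube is claimed by two agents.
\end{enumerate}
\end{lemma}
\begin{proof}
Agent $j$ claims any cube of depth $\lfloor h_j\rfloor$ that contains $x_j$. At most two depths are at distance less than $1$ from $h_j$. At each depth, there are at most two choices for each coordinate of the center. This gives at most $2\cdot2^d=2^n$ cubes. The second statement follows from the triangle inequality and the integrality of depths.

Suppose that distinct agents $i$ and $j$ claim $Q$. Then $|h_i-h_j|<2$, so $|z_i-z_j|<\delta$. Moreover, $\ell(Q)>h_j-1\geq H-1$, so $\ell(Q)\geq H$ and $\norm{x_i-x_j}<2s(Q)\leq\delta$. This contradicts the choice of $\delta$.
\end{proof}

Let $w(y)$ be the sequence of claimants of the claimed cubes, taken in preorder. We define a fractional allocation $\varphi(y)$ by going through these cubes in the same order. If $Q$ is claimed by $j$, then $j$ receives the next piece of the necklace, of length
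\[
\frac mk\cdot\frac{\omega_j(Q)}{\sum_{Q'}\omega_j(Q')}\,.
\]
Consecutive pieces with the same owner are merged. Each agent receives total length $m/k$, and the word of $\varphi(y)$ is a subsequence of $w(y)$.

\begin{lemma}
\label{lem:continuous}
The map $\varphi$ is continuous and equivariant.
\end{lemma}
\begin{proof}
List all pairs $(Q,j)$, where $Q$ ranges over the cubes that can be claimed, sorted first by $Q$ and then by $j$. Give each pair a piece of the length displayed above, which may be zero. This produces $\varphi(y)$. The list is finite and independent of $y$, and the lengths are continuous in $y$, so $\varphi$ is continuous. Renaming the agents in $y$ renames the claimants and changes neither the order of the claimed cubes nor the lengths of their pieces. Hence $\varphi$ is equivariant.
\end{proof}

\subsection{Bounding the Width}
Fix $y\in Y$. Let $V$ consist of the claimed cubes and of every cube that has two children each containing a claimed cube. There are fewer cubes of the second kind than claimed cubes, so $|V|\leq2^{n+1}k$. The set $V$ is closed under lowest common ancestors. Therefore,
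\begin{equation}
\label{eq:top}
\text{the members of $V$ inside a dyadic cube, if there are any, have a unique maximal element.}
\end{equation}

We define a multigraph $\Gamma$ on $V$ with two kinds of edges. A \emph{tree edge} joins each cube to its nearest proper ancestor in $V$, if there is one. An \emph{agent edge} joins every two cubes claimed by the same agent. By~\eqref{eq:top}, the tree edges form a tree in which each vertex has at most $2^d$ children. Thus $\Gamma$ has maximum degree at most $\Delta=2^{n+1}$. For an edge of either kind between $Q$ and $Q'$, we have
\begin{equation}
\label{eq:short}
\norm{c(Q)-c(Q')}\leq2\max\{s(Q),s(Q')\}.
\end{equation}
This holds by containment for tree edges and by Lemma~\ref{lem:claims} for agent edges.

We first find small separators in $\Gamma$. Set $\lambda=4\cdot6^d$ and $\beta=6\cdot7^d\Delta$.

\begin{lemma}
\label{lem:separator}
Every $U\subseteq V$ of size $t\geq\lambda$ can be divided into two parts, each of size at most $(1-1/\lambda)t$, that are joined by at most $\beta t^\alpha$ edges of $\Gamma$.
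\end{lemma}
\begin{proof}
Among the dyadic cubes that contain at least $t/\lambda$ members of $U$, choose a cube $B$ of smallest side $\sigma$. Let $\cB$ be the set of dyadic cubes of side $\sigma$ that touch $B$, including $B$ itself, so that $|\cB|\leq3^d$. Choose $r$ uniformly at random from $[\sigma/2,3\sigma/2)$, and let
\[
U_r=\bigl\{Q\in U : s(Q)\leq\sigma \text{ and } \norm{c(Q)-c(B)}\leq r\bigr\}.
\]

Every member of $U$ inside $B$ belongs to $U_r$, so $|U_r|\geq t/\lambda$. Every member of $U_r$ lies inside a cube of $\cB$. By the minimality of $\sigma$, each child of such a cube contains fewer than $t/\lambda$ members of $U$. Hence
\[
|U_r|\leq3^d\bigl(1+2^dt/\lambda\bigr)=3^d+t/4\leq t/2,
\]
and both $U_r$ and $U\setminus U_r$ have the required size. We now count the edges between them.

First, consider such an edge with an endpoint of side greater than $\sigma$. Its other endpoint $Q$ belongs to $U_r$ and so lies inside some $B'\in\cB$. If the edge is an agent edge, then $Q=B'$ by Lemma~\ref{lem:claims}. If it is a tree edge, then no proper ancestor of $Q$ in $V$ lies inside $B'$. In both cases, $Q$ is the maximal member of $V$ inside $B'$. By~\eqref{eq:top}, there are at most $3^d\Delta$ edges of this type.

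Next, consider an edge within $U$ whose endpoints both have side at most $\sigma$, and let $Q$ be an endpoint of largest side. By~\eqref{eq:short}, the distances from $c(B)$ to the two centers differ by at most $2s(Q)$. The edge leaves $U_r$ only if $r$ falls between these distances. This has probability at most $2s(Q)/\sigma$, and it is possible only if $\norm{c(Q)-c(B)}<7\sigma/2$.

Let $t_i$ be the number of members of $U$ of side $2^{-i}\sigma$ that satisfy the last inequality. Then $t_i\leq(7\cdot2^i)^d$ and $\sum_i t_i\leq t$. The expected number of edges of the second type that leave $U_r$ is therefore at most
\[
2\Delta\sum_{i\geq0}2^{-i}t_i
\;\leq\;2\Delta\Biggl(\,\sum_{i\geq 0:\ 2^i\leq t^{1/d}}7^d\,2^{i(d-1)}+t^{-1/d}\cdot t\Biggr)
\;\leq\;2\Delta\bigl(2\cdot7^d+1\bigr)t^\alpha,
\]
where the last step uses $d\geq2$. Some value of $r$ achieves at most this expectation. For that value, the two types together contribute at most $\beta t^\alpha$ edges.
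\end{proof}

\begin{lemma}
\label{lem:layout}
The cutwidth of $\Gamma$ is at most $2\lambda\beta|V|^\alpha$.
\end{lemma}
\begin{proof}
We show by induction that every subgraph induced by $t\geq1$ vertices has cutwidth at most $2\lambda\beta t^\alpha$. If $t<\lambda$, then the subgraph has at most $\lambda\Delta$ edges, and the claim holds. Otherwise, apply Lemma~\ref{lem:separator}, order each part inductively, and place one part after the other. Since $\alpha\geq1/2$, the number of edges leaving any prefix is at most
\[
\beta t^\alpha+2\lambda\beta\Bigl(1-\frac1\lambda\Bigr)^{\alpha}t^\alpha
\leq\beta t^\alpha+2\lambda\beta\Bigl(1-\frac1{2\lambda}\Bigr)t^\alpha
=2\lambda\beta t^\alpha.\qedhere
\]
\end{proof}

We now transfer this bound from the cubes to the agents. Let $C_n=2^{n+3}\lambda\beta$, so that $C_n=2^{O(n)}$.

\begin{proposition}
\label{prop:width}
For every $y\in Y$, the sequence $w(y)$ has width at most $C_nk^\alpha$.
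\end{proposition}
\begin{proof}
Order $V$ as in Lemma~\ref{lem:layout}, and order the agents by the earliest cube that they claim in this order. Let $X$ consist of the first $j$ agents, and let $V'$ be the prefix of $V$ that ends at the earliest cube of the $j$th agent. Then an agent claims a cube of $V'$ if and only if it belongs to $X$.

A pair counted by $\partial_{w(y)}(X)$ comes from two cubes $Q$ and $Q'$ that are adjacent in the preorder list of claimed cubes, where the claimant of $Q$ is in $X$ and the claimant of $Q'$ is not. In particular, $Q'\notin V'$. We charge the pair to an edge of $\Gamma$ that leaves $V'$.

If $Q\notin V'$, we charge an agent edge from $Q$ to a cube of $V'$. This edge is charged at most twice, because $Q$ has at most two neighbors in the list.

If $Q\in V'$, then the path of tree edges from $Q$ to $Q'$ has an edge that leaves $V'$, and we charge that edge. Removing a tree edge separates the members of $V$ inside one cube from the remaining members. The claimed cubes inside that cube are contiguous in preorder, so this edge is also charged at most twice.

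It follows that $\partial_{w(y)}(X)\leq4\lambda\beta|V|^\alpha\leq C_nk^\alpha$.
\end{proof}

\section{A Prime Power Number of Agents}
\label{sec:prime}
The allocations $\varphi(y)$ may have close to $2^nk$ cuts and need not be fair. We now remove the surplus cuts and locate a fair allocation. We use the following standard result.

\begin{fact}[{Equivariant cellular approximation~\cite[Section~II.2]{tomDieck1987}}]
\label{fact:cellular}
Suppose a finite group acts on two CW complexes and permutes the cells of each freely. Then every continuous equivariant map between them is equivariantly homotopic to one that sends the $i$-skeleton into the $i$-skeleton for every $i$.
\end{fact}

\subsection{Fractional Allocations}
Call a sequence of agents \emph{admissible} if it contains every agent, has no two consecutive entries equal, and is a subsequence of $w(y)$ for some $y\in Y$. Such a sequence has length at most $2^nk$, so there are finitely many. Let $\cX$ be the space of fractional allocations that have an admissible word and give every agent total length $m/k$. By Proposition~\ref{prop:width} and Lemma~\ref{lem:subsequence}, every member of $\cX$ has width at most $C_nk^\alpha$.

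\begin{lemma}
\label{lem:complex}
The space $\cX$ is a finite CW complex whose cells are permuted freely by $\Sym_k$. The allocations with a given admissible word $v$ form an open cell of dimension $|v|-k$.
\end{lemma}
\begin{proof}
Let $P_v$ be the set of assignments of nonnegative lengths to the entries of $v$ in which the lengths of each agent sum to $m/k$. This is a product of $k$ simplices, so it is a closed ball of dimension $|v|-k$. Laying out pieces of these lengths defines a continuous map from $P_v$ to fractional allocations.

This map takes the relative interior of $P_v$ bijectively to the members of $\cX$ with word $v$. At a boundary point, some length is zero. The resulting word is then a proper subsequence of $v$ that still contains every agent, so it is admissible and its cell has lower dimension. Since $P_v$ is compact, $\cX$ is a metric space, and the interior and the boundary have disjoint images, the map restricts to a homeomorphism on the interior. These finitely many maps therefore give $\cX$ a CW structure.

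Because $Y$ is invariant under $\Sym_k$, renaming the agents preserves admissibility. Only the identity fixes a word that contains every agent, so the cells are permuted freely.
\end{proof}

\begin{proposition}
\label{prop:fractional}
If $k$ is a prime power, then there is a fair fractional allocation with at most $n(k-1)$ cuts and width at most $C_nk^\alpha$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:continuous}, $\varphi$ is a continuous equivariant map from $Y$ to $\cX$. By Fact~\ref{fact:cellular} and Lemma~\ref{lem:complex}, there is a continuous equivariant map $\psi\colon Y\to\cX$ whose image lies in cells of dimension at most $\dim Y=(n-1)(k-1)$. The word of each $\psi(y)$ thus has length at most
\[
k+(n-1)(k-1)=n(k-1)+1,
\]
so $\psi(y)$ has at most $n(k-1)$ cuts. It also has the required width, since it belongs to $\cX$.

For $i\in[n-1]$ and $j\in[k]$, let $f_{ij}(y)$ be the amount of color $i$ that agent $j$ receives in $\psi(y)$, minus $m_i/k$. This defines a continuous equivariant map $f\colon Y\to(Z_k)^{n-1}$, which has a zero $y^*$ by Fact~\ref{fact:bz}. The allocation $\psi(y^*)$ is fair for the first $n-1$ colors. Every agent receives total length $m/k$, so it is fair for the last color as well.
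\end{proof}

\subsection{Whole Beads}
The usual rounding of fractional splittings~\cite{Alon1987,AMS2006} also preserves width.

\begin{proposition}
\label{prop:prime}
If $k$ is a prime power, then there is a fair allocation with at most $n(k-1)$ cuts and width at most $C_nk^\alpha$.
\end{proposition}
\begin{proof}
Start with the fractional allocation of Proposition~\ref{prop:fractional}. For each color $i$, form a bipartite graph that joins each bead of color $i$ to the agents who own a part of it of positive length. These lengths form a flow in which every bead supplies $1$ and every agent receives the integer amount $m_i/k$. By flow integrality, we can give each bead to one of its neighbors so that every agent receives exactly $m_i/k$ beads of color $i$.

In each bead, choose a point that its new owner already owned. Reading the owners of these points from left to right and merging repetitions gives the new word. It is therefore a subsequence of the old word. The number of cuts does not increase, and by Lemma~\ref{lem:subsequence}, neither does the width.
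\end{proof}

\section{Any Number of Agents}
\label{sec:general}
We handle general $k$ through Alon's reduction to prime factors~\cite{Alon1987}. If there is only one agent, it receives the whole necklace. Otherwise, choose a prime $q$ that divides $k$, and arrange the agents in $q$ groups of equal size. Treating each group as one agent, run \Chain{} with $W=1,2,\dots$ until it returns an allocation with at most $n(q-1)$ cuts. Then concatenate the intervals of each group into a shorter necklace, and split that necklace recursively among the $k/q$ members of the group. We call this procedure \Narrow{}.

\begin{theorem}
\label{thm:main}
Fix $n\geq3$, and let $S$ be a necklace of $m$ beads and $n$ colors in which $k$ divides every $m_i$. Then $S$ has a fair allocation with at most $n(k-1)$ cuts and width at most $3C_n\,k^{1-1/(n-1)}$, where $C_n=2^{O(n)}$. \Narrow{} finds such an allocation in time $m^{O(p^{1-1/(n-1)})}$, where $p$ is the largest prime factor of $k$.
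\end{theorem}
\begin{proof}
By Propositions~\ref{prop:chain} and~\ref{prop:prime}, the search stops at some $W\leq C_nq^\alpha$. Each group receives $m_i/q$ beads of color $i$. This number is divisible by $k/q$, so the recursive calls are valid and the final allocation is fair. There are fewer than $k\leq m$ searches in total, and each takes time $m^{O(p^\alpha)}$.

A cut of the final allocation either separates two groups or is a cut of the necklace of one group. By induction, the number of cuts is at most
\[
n(q-1)+q\cdot n(k/q-1)=n(k-1).
\]

To bound the width, order the groups as \Chain{} does, and order the agents within each group recursively. A prefix of this order consists of the first $g-1$ groups and a prefix of group $g$, for some $g$. If a cut between two groups leaves this prefix, then it leaves the first $g-1$ groups or the first $g$ groups. There are at most $2C_nq^\alpha$ such cuts. Every other cut that leaves the prefix lies within group $g$ and is counted by the recursive call.

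Hence, if $k=q_1\cdots q_r$ with each $q_i$ prime, the width is at most $2C_n\sum_iq_i^\alpha$. Since $q_i\leq k/2^{r-1}$ and $\alpha\geq1/2$, we have
\[
\sum_{i=1}^r q_i^\alpha\leq r\,2^{-(r-1)/2}\,k^\alpha\leq\tfrac32\,k^\alpha.\qedhere
\]
\end{proof}

\section{Fewer Cuts}
\label{sec:fewer}
A particular necklace may need far fewer than $n(k-1)$ cuts, and one might hope to find its minimum just as quickly. This is unlikely to be possible. Recall that the Exponential Time Hypothesis (ETH) asserts that for some $\varepsilon>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\varepsilon N})$.

\begin{theorem}
\label{thm:hard}
Fix $n\geq5$. Assuming ETH, no algorithm decides in time $m^{o(k/\log k)}$ whether a necklace with $n$ colors has a fair allocation with at most $(n-1)(k-1)$ cuts.
\end{theorem}

The proof is in Appendix~\ref{sec:hard}. Together with Proposition~\ref{prop:chain}, it shows that under ETH, for $n\geq 5$, the width bound of Theorem~\ref{thm:main} cannot always be met by an allocation with the minimum number of cuts.

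\appendix

\section{Hardness with Fewer Cuts}
\label{sec:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsf{3-Dimensional Matching}. The input is a set of $t$ triples in $\{0,\dots,u-1\}^3$, and the question is whether some $u$ of them use every value exactly once in each coordinate. Under ETH, this cannot be decided in time $2^{o(t)}$~\cite{JLL2016}. We may assume that every value occurs in every coordinate, so $u\leq t$.

We first create four classes of $t$ numbers each, following the reduction to \textsf{4-Partition} of Garey and Johnson~\cite{GJ1979}. For $i\in\{1,2,3\}$ and each value $a$, class $i$ has one item for each triple whose $i$th coordinate is $a$. Exactly one of these items has flag $f=1$, and the others have flag $f=0$. The size of the item is
\[
a+fu^3\ \text{ if } i=1,\qquad au+fu^3\ \text{ if } i=2,\qquad au^2+2(1-f)u^3\ \text{ if } i=3.
\]
Class $4$ has an item of size $u^3-(a_1+a_2u+a_3u^2)$ for each triple $(a_1,a_2,a_3)$. Let $T=3u^3$. The sizes of all items sum to $tT$.

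By uniqueness of base-$u$ expansions, four items from different classes sum to $T$ exactly when the first three have the values of the fourth item's triple and their flags satisfy $f_1+f_2=2f_3$. The latter condition says that the three flags are equal. Hence the items can be partitioned into such quadruples if and only if a matching exists, with the quadruples of flag $1$ forming the matching.

We now build a necklace for $k=t+2$ agents. Multiply all sizes by $8$, and add classes $5,\dots,n-1$, each with $t$ items of size $0$. Add two \emph{dummy} items to each class. Their size is $1$, $2$, $4$, and $8T-7$ in the first four classes, respectively, and $0$ in the others. An item of class $i$ and size $s$ is written as one bead of color $i$, then $s$ beads of color $n$, then another bead of color $i$. Block $i$ is the concatenation of the items of class $i$, with one dummy at each end. The necklace is the concatenation of blocks $1,\dots,n-1$. A fair share has two beads of each color $i<n$ and $8T$ beads of color $n$, and $m=O(k^4)$.

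Suppose a matching exists. Give each of $t$ agents one quadruple and one non-dummy item of each later class. One further agent takes the first dummy of every odd block and the last dummy of every even block. The last agent takes the remaining dummies. This allocation is fair. It has $k-1$ cuts inside each block and none between blocks.

Conversely, suppose there is a fair allocation with at most $(n-1)(k-1)$ cuts. Every agent needs beads from every block, so each block has exactly $k-1$ cuts inside it. Each of the $k$ pieces of block $i$ contains exactly two beads of color $i$, so the pieces are precisely the items. Thus every agent has one item from each class, and their sizes sum to $8T$. Modulo $8$, the dummies of the first four classes have sizes $1$, $2$, $4$, and $1$, while all other sizes are $0$. An agent therefore has either four or none of these dummies. The $t$ agents with none give the required partition into quadruples.

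An algorithm with running time $m^{o(k/\log k)}$ would thus solve \textsf{3-Dimensional Matching} in time $2^{o(t)}$, contradicting ETH.
\end{proof}

\end{document}
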